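\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Lower Bounds for Fully-Dynamic Coresets\\ with Exposed Memory or Black-Box Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henzinger and Kale turn any static coreset construction into a fully-dynamic
one that stores all $n$ points and makes $O(\log n)$ static calls per update.
We study how far these two costs can be reduced.

Their $\Omega(n)$ space lower bound needs the output to be a subset of the
input. Recent algorithms evade it by outputting cost estimates and keeping
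their memory secret. We show that secrecy is essential. Let a computationally
unbounded adversary see the memory \emph{once} during polynomially many updates
of polynomially bounded weights. Then, in some $N$-point metrics, estimating
all $k$-median costs with any fixed distortion below $3$ takes $\Omega(N)$
bits. This covers $\eps$-coresets for every fixed $\eps<1/2$. For $k=1$ and a
fixed distortion strictly between $2t-1$ and $2t+1$, the space complexity of
cost estimation is $\tilde\Theta(N^{1/t})$ in metrics of polynomial aspect
ratio. This holds unconditionally for $t=1,2,3,5$, and for all integers
$t\ge1$ under the girth conjecture. The upper bound is a deterministic sketch
tailored to the metric. In Euclidean space of dimension $\Theta(1/\sqrt\eps)$,
estimating $2$-means costs within $1+\eps$ takes $2^{\Omega(1/\sqrt\eps)}$ bits
against the same adversary.

We also show that every black-box transformation with output size
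$n^{1-\Omega(1)}$ needs amortized time $\Omega(T(s)\log n)$, even against an
oblivious adversary. Here $s$ is the static coreset size and $T$ is the static
running time, assumed to grow at least linearly. This matches Henzinger and
Kale when $s$ and $T$ do not depend on the accuracy parameters or the weights,
and $T(2s)=O(T(s))$.
\end{abstract}

\section{Introduction}
A coreset replaces a large clustering instance by a small weighted one on which
every solution has nearly the same cost. When points are only inserted,
merge-and-reduce~\cite{HM04} maintains a coreset in little space and little
amortized time. Henzinger and Kale~\cite{HK20} gave a counterpart that also
handles deletions. It pays for them twice: it stores the whole input, and it
recomputes logarithmically many coresets after every update. We ask whether
these payments are necessary.

Let $(U,d)$ be a metric space with $N$ points. The input is a weight vector
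$x\in\mathbb{Z}_{\ge0}^U$, and an update adds an integer to one weight. A
feasible solution is a nonempty set $S\subseteq U$ of at most $k$ centers. Its
cost is $c(S,x)=\sum_p x_p\,d(p,S)^z$, where $z=1$ for $k$-median and $z=2$ for
$k$-means. An \emph{$\eps$-coreset} is a weight vector $y$ with
$c(S,x)\in[1\pm\eps]\,c(S,y)$ for all $S$. More generally, an
\emph{$\alpha$-oracle} is any function $\hat c$ with
\[
 c(S,x)\le \hat c(S)\le\alpha\, c(S,x)\qquad\text{for all }S,
\]
and we call $\alpha$ its \emph{distortion}. An $\eps$-coreset gives an oracle
of distortion $(1+\eps)/(1-\eps)$.

\paragraph{Space}
The $\Omega(n)$ lower bound of~\cite{HK20} lets the adversary delete the output
again and again until it has seen all $n$ input points. This works only if the
output is a subset of the input. Without that requirement the bound fails: Guo
et al.~\cite{GJK26} maintain $(1+\eps)$-oracles in $D$-dimensional Euclidean
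space against an adaptive adversary in $\tilde O(kD\poly(1/\eps))$ space.

Their adversary sees only outputs. The structure of Henzinger and Kale needs no
secrets, because each of its static calls uses fresh coins and succeeds with
high probability. We show that small space cannot be combined with this
stronger robustness, whatever form the output takes.

We say that an algorithm \emph{withstands one look} if it answers correctly
with probability at least $2/3$ in the following game. A computationally
unbounded adversary makes some updates, is shown the memory once, makes further
updates, and asks one query. The number of updates and all weights are
polynomial in the number of input points. Correct deterministic algorithms
withstand one look, so our space lower bounds apply to them too.

\begin{theorem}\label{thm:linear}
Fix $\delta>0$. There are arbitrarily large $N$-point metrics, with distances
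in $\{1,2,3\}$, in which an algorithm that withstands one look needs
$\Omega(N)$ bits \textbf{a)}~to maintain a $(3^z-\delta)$-oracle, for any $k$,
and \textbf{b)}~to report a $(2^z-\delta)$-approximate center in $U$, for
$k=1$.
\end{theorem}

Thus linear space is needed for $\eps$-coresets with any fixed $\eps<1/2$ for
$k$-median, and any fixed $\eps<4/5$ for $k$-means. Larger constant distortions
still need polynomial space.

\begin{theorem}\label{thm:girth}
Fix $\delta>0$ and an integer $t\ge1$. Suppose that some bipartite graph has
$n$ vertices on each side, $\mu$ edges, and no cycle of length at most $2t$.
Then there is a $3n$-point metric, with integer distances at most $2t+2$, in
which an algorithm that withstands one look needs $\mu/(20n)-10$ bits
\textbf{a)}~to maintain a $((2t+1)^z-\delta)$-oracle, for any $k$, and
\textbf{b)}~to report a $(t^z-\delta)$-approximate center in $U$, for $k=1$ and
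$t\ge2$.
\end{theorem}

We complement this with an upper bound. It concerns space only: the algorithm
has read-only tables that depend on the metric, and we do not bound its running
time.

\begin{theorem}\label{thm:upper}
Let $U$ have all nonzero distances in $[1,\Lambda]$, let the total weight stay
at most $W$, and let $t\ge1$ be an integer. There is a deterministic algorithm
that uses $k^2N^{1/t}\poly(t,1/\eps,\log(N\Lambda W))$ bits and maintains a
$(1+\eps)\alpha^z$-oracle, where $\alpha=2t-1$ if $k=1$ or $t\le2$, and
$\alpha=4t-3$ otherwise.
\end{theorem}

The girth conjecture of Erd\H{o}s says that $\mu=\Omega(n^{1+1/t})$ is
attainable in Theorem~\ref{thm:girth}. It is known for $t=1,2,3,5$, and
$\mu=\Omega(n^{1+1/(2t)})$ is attainable for every $t$; see~\cite{TZ05}. The
graphs can be taken bipartite, and a metric can be padded with distant points
to any larger size. So Theorems~\ref{thm:girth} and~\ref{thm:upper} give the
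following staircase.

\begin{corollary}\label{cor:tight}
Consider $N$-point metrics with $\Lambda,W\le\poly(N)$, and fix $\alpha$ with
$(2t-1)^z<\alpha<(2t+1)^z$. The worst-case space needed to maintain an
$\alpha$-oracle and withstand one look is $\tilde\Theta(N^{1/t})$ in each of
these cases: \textbf{a)}~$t\in\{1,2\}$ and $k\le\polylog N$;
\textbf{b)}~$t\in\{3,5\}$ and $k=1$; \textbf{c)}~$k=1$ and the girth conjecture
holds for $t$. Unconditionally, for $k\le\polylog N$ and every fixed
$\alpha>1$, it is $N^{\Theta(\alpha^{-1/z})}$.
\end{corollary}

The next theorem shows that the Euclidean space bound of Guo et al.\ cannot be
achieved by an algorithm that withstands one look.

\begin{theorem}\label{thm:euclid}
For $k$-means with $k\ge2$ in the Euclidean grid $\{1,\dots,5\}^D$, an
algorithm that withstands one look needs $\Omega(2^D)$ bits to maintain a
$(1+1/(7D^2))$-oracle, even on inputs with $2^D$ points.
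\end{theorem}

\paragraph{Update time}
The transformation of~\cite{HK20} works for any problem whose cost is linear in
the weights, and it learns about the problem only by calling a static
algorithm. We call such a transformation \emph{black-box}; Section~\ref{sec:time}
gives the model. Suppose that the static algorithm takes time $T(\ell)$ on
$\ell$ points and returns at most $s$ of them. Insertions alone cost amortized
time $O(T(2s)/s)$ by merge-and-reduce, whereas the fully-dynamic bound is
$O(T(2s)\log n)$. This gap cannot be closed.

\begin{theorem}\label{thm:time}
Let $T(\ell)/\ell$ be nondecreasing. Consider a black-box algorithm that, after
each update, outputs at most $K\le n/16$ points that form an $\eps$-coreset,
$\eps\le1$, with probability at least $2/3$. There are a linear-cost problem, a
static algorithm with parameters $s$ and $T$, and a fixed sequence of $n$
insertions and $n/2$ deletions on which its expected amortized time is
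$\Omega(T(s)\log(n/K))$.
\end{theorem}

Hence the update time of~\cite{HK20} is optimal among black-box algorithms up
to a constant factor, provided that $s\le n^{1-\Omega(1)}$, that
$T(2s)=O(T(s))$, and that $s$ and $T$ do not depend on the accuracy parameters
or the weights. We do not show that their static accuracy $\eps/\log n$ is
necessary.

\paragraph{Our technique}
For the space bounds, the adversary adds many random batches of weight to $n$
points. The total has only $O(n\log n)$ bits of entropy, so some batch
contributes almost none. It follows that, given the memory states, the
distribution of the input hardly changes if we exchange two typical values of
that batch. With $m$ bits of memory, the differences of such values span a
subspace of codimension at most $m+8$. One look reveals this subspace. The
adversary picks in it a vector whose positive part lies near one center and
whose negative part lies near another, distant center. It then deletes
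everything except one of the two parts, and the algorithm cannot tell which.
What remains is to build metrics in which every large subspace contains such a
vector.

\paragraph{Comparison to prior work}
Our space bounds have a stronger adversary than that of~\cite{HK20}, but they
put no restriction on the output and need only constant success probability.
They use weights, or equivalently repeated points; we prove nothing about space
for inputs that are always sets of distinct unweighted points.

Adversaries that see the memory were formalized by Ajtai et al.~\cite{ABJ22}.
They derive lower bounds from deterministic two-party communication, and they
show that their reduction does not extend to many parties. Our attack needs
polynomially many batches. Feeding random batches and conditioning on the
memory states is the outline of the reductions from streaming algorithms to
linear sketches in~\cite{HLY19,JLY26}; earlier reductions~\cite{Gan08,LNW14}
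need very long streams. We use the entropy-increment argument of Kaimanovich
and Vershik~\cite{KV83} and a maximum-volume submatrix~\cite{GT01} to extract
the subspace.

The closest trade-off that we know is by Khanna et al.~\cite{KPSW25}. They show
that an $\alpha$-approximation of the \emph{diameter} takes
$N^{\Theta(1/\alpha)}$ space in general metrics, for algorithms that handle
streams of all lengths. Their lower bound holds even against an oblivious
adversary, and it rests on minrank. Our hard metrics for
Theorem~\ref{thm:girth} combine high girth with the counting of sign patterns,
as in Matou\v{s}ek's embedding lower bound~\cite{Mat96}; see also~\cite{AFR85}.
Theorem~\ref{thm:euclid} borrows from~\cite{LWW20} the idea that a kink in the
cost function exposes high Fourier frequencies. Our upper bound uses the
landmarks of Thorup and Zwick~\cite{TZ05}, sparse
partitions~\cite{JLN05,Fil20}, and sparse recovery at every
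scale~\cite{IP11}.

\subsection{Further Related Work}
Against an oblivious adversary, Euclidean coresets can be maintained under
deletions in small space~\cite{FS05,BFL17}. Gribelyuk et al.~\cite{GLW26}
achieve polylogarithmic space for the second frequency moment against an
adversary that sees outputs. For $k$-means, Dupr\'e la Tour, Henzinger, and
Saulpic~\cite{DHS24} improve the update time of~\cite{HK20} to $\tilde O(k)$
amortized. They use the structure of the problem, so Theorem~\ref{thm:time}
does not apply to them. Bateni et al.~\cite{BEF23} prove time lower bounds for
dynamic clustering in terms of distance queries.

\section{Preliminaries}
\paragraph{The computational model}
The metric is fixed and public. An algorithm with $m$ bits is a randomized
machine that is in one of $2^m$ states between operations. It may use fresh
coins and any amount of computation within an operation. Random seeds that it
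keeps are part of its state. A public random string is also allowed, since our
proofs work for each value of it. An update specifies a point and the amount by
which its weight changes, and weights never become negative. An update of
polynomial size can be split into unit updates, so the lower bounds also hold
for multisets under insertions and deletions of single copies.

We write $w^+$ and $w^-$ for the positive and negative parts of a vector, so
that $w=w^+-w^-$. The closed ball of radius $r$ around $p$ is $B(p,r)$, and
$\TV$ is total variation distance. Logarithms are binary. We need three lemmas
about subspaces.

\begin{lemma}\label{lem:basis}
Let $A\subseteq\{1,2\}^n$ with $|A|\ge2^{n-\kappa}$. There are linearly
independent $a_1,\dots,a_r\in A-A$, with $r\ge n-\kappa$, such that every
$w=\sum_jc_ja_j$ satisfies $|c_j|\le2\|w\|_1$ for all $j$.
\end{lemma}
\begin{proof}
Form the matrix whose columns are the elements of $A-A$. Choose a square
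submatrix $H$ that maximizes $2^r|\det H|$, where $r$ is its order and the empty
matrix has determinant $1$. Then $\det H\ne0$. Let $I$ be its set of rows, and
let $a_1,\dots,a_r$ be the full columns that it uses.

Suppose that a nonzero $a\in A-A$ vanishes on $I$. Then $a_p=\pm1$ for some
$p\notin I$. Adding row $p$ and column $a$ to $H$ preserves $|\det H|$ and
increases $r$, which is impossible. So the elements of $A$ have distinct
restrictions to $I$, and $2^r\ge|A|$. By maximality, each minor of $H$ of order
$r-1$ is at most $2|\det H|$ in absolute value. Hence the entries of $H^{-1}$
are at most $2$ in absolute value, and $(c_j)_j=H^{-1}w_I$.
\end{proof}

For $p,v\in\{0,1\}^D$, let $h_v(p)=(-1)^{\langle v,p\rangle}$.

\begin{lemma}\label{lem:hadamard}
Let $n=2^D\ge2$ and $0<\gamma<1$. Every subspace $E\subseteq\RR^{\{0,1\}^D}$ of
codimension at most $\gamma^2n/2$ contains a vector $w$ with
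$\|w-h_v/n\|_1\le\gamma$ for some $v\ne0$.
\end{lemma}
\begin{proof}
The vectors $h_v/\sqrt n$ form an orthonormal basis. So the squared Euclidean
distances from the $h_v$ to $E$ sum to $n$ times the codimension. For some
$v\ne0$, the squared distance is therefore at most $\gamma^2n$, and the
$\ell_1$ distance is at most $\gamma n$.
\end{proof}

For the next lemma we use Warren's theorem~\cite{War68}: if $\mu\ge\ell$, then
$\mu$ real polynomials of degree at most $2$ in $\ell$ variables realize at
most $(8e\mu/\ell)^\ell$ sign vectors in $\{\pm1\}^\mu$.

\begin{lemma}\label{lem:signs}
Let $G$ be a bipartite graph with sides $V$ and $V'$ of size $n$ and with $\mu$
edges, and let $\kappa\le\mu/(20n)$ be a positive integer. There are signs
$\chi_{pv}\in\{\pm1\}$ on the edges with the following property. For every
subspace $E\subseteq\RR^V$ of codimension at most $\kappa$, there are $v\in V'$
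and a nonzero $w\in E$ that is supported on the neighbors of $v$ and satisfies
$\chi_{pv}w_p\ge0$ for each such neighbor $p$.
\end{lemma}
\begin{proof}
Suppose that a signing $\chi$ fails for $E$. Write
$E=\{w:\sum_pw_p\phi_p=0\}$ with $\phi_p\in\RR^\kappa$. For each $v$, the
convex hull of the vectors $\chi_{pv}\phi_p$, over the neighbors $p$ of $v$,
does not contain $0$. So there is $\psi_v\in\RR^\kappa$ with
$\chi_{pv}\langle\phi_p,\psi_v\rangle>0$ for all these $p$. Thus $\chi$ is a
sign vector of the $\mu$ polynomials $\langle\phi_p,\psi_v\rangle$, which have
$2n\kappa\le\mu/10$ variables. By Warren's theorem, at most
$(80e)^{\mu/10}<2^\mu$ signings fail.
\end{proof}

\section{Space Lower Bounds}
Fix a problem and a set $V\subseteq U$ of $n$ points, and let $0<\gamma<1$. Call
$w\in\RR^V$ \emph{$\gamma$-hard} if $\|w\|_1\le2$ and no answer is correct for
both of two inputs $x,x'$ supported on $V$ whenever, for some $L>0$,
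\[
 \|x/L-w^+\|_1\le\gamma\qquad\text{and}\qquad\|x'/L-w^-\|_1\le\gamma .
\]

\begin{lemma}\label{lem:main}
Suppose that every subspace of $\RR^V$ of codimension at most $\kappa$ contains
a $\gamma$-hard vector. Then for every algorithm with $m\le\kappa-8$ bits, an
adversary with one look makes it err with probability more than $0.46$. The
number of updates and the weights are $O(n^8\gamma^{-2}\log(n/\gamma))$.
\end{lemma}
\begin{proof}
Let $L=\lceil2n^2/\gamma\rceil$ and $R=4nL$. Choose $P=O(nR^2\log R)$ large
enough that
\[
 \theta:=\sqrt{n\log(P+1)/P}\le\frac1{20000R}.
\]

\paragraph{Before the look}
The adversary inserts each point of $V$ with weight $R$. It then adds
independent, uniformly random vectors $Y_1,\dots,Y_P\in\{1,2\}^V$, using $n$
updates for each. Let $Z_i=Y_1+\dots+Y_i$ and $Z=Z_P$. Let $M_0$ be the memory
state after the insertions, let $M_i$ be the state after $Y_i$, and let
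$M=(M_0,\dots,M_P)$.

The adversary now looks at $M_P$. We may assume that it knows all of $M$.
Indeed, it can sample the earlier states from their conditional distribution
given $Y_1,\dots,Y_P$ and $M_P$. The future behavior of the algorithm depends
on the past only through $M_P$, so this substitution changes no probability
below.

\paragraph{Shifts that the algorithm cannot see}
The joint distribution of $M$ and the batches factorizes over the batches.
Hence, given $M$, the $Y_i$ are independent, and $Y_i$ has distribution
\begin{equation}\label{eq:posterior}
 \nu_i(y)=2^{-n}\,\frac{\Pr[M_i\mid M_{i-1},Y_i=y]}{\Pr[M_i\mid M_{i-1}]}.
\end{equation}
By this independence and data processing,
\[
 I(Y_i;Z\mid M)\le I(Y_i;Z_i\mid M)=H(Z_i\mid M)-H(Z_{i-1}\mid M).
\]
The right-hand sides sum to $H(Z\mid M)\le n\log(P+1)$. So we can fix an index
$i$ with $I(Y_i;Z\mid M)\le\theta^2$.

Let $\pi$ be the distribution of $Z$ given $M$. Let $\pi_y$ be the distribution
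of $Z-Y_i+y$ given $M$. By independence, $\pi_y$ is also the distribution of
$Z$ given $M$ and $Y_i=y$, when $\nu_i(y)>0$. Pinsker's inequality and
concavity give $\mathbb{E}[\TV(\pi_{Y_i},\pi)]\le\theta$. Define
\[
 A=\{y\in\{1,2\}^V:\TV(\pi_y,\pi)\le100\theta\}.
\]
By Markov's inequality, $\Pr[Y_i\notin A]\le1/100$. So $\nu_i(A)\ge1/2$, except
with probability $1/50$ over $M$. Since $M_i$ takes at most $2^m$ values, the
denominator in~\eqref{eq:posterior} is at least $2^{-m}/100$, except with
probability $1/100$. Call $M$ \emph{good} if neither exception occurs; this has
probability at least $0.97$. For good $M$, we have $\nu_i(y)\le100\cdot2^{m-n}$
for all $y$, and so $|A|\ge2^{n-m}/200\ge2^{n-\kappa}$.

Fix a good $M$. For an integer vector $a$, let $\|a\|_\pi$ be the total
variation distance between $\pi$ and its translate by $a$. This function is
symmetric and subadditive. Since $\pi_y$ is the translate of $\pi_{y'}$ by
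$y-y'$, the triangle inequality gives $\|a\|_\pi\le200\theta$ for all
$a\in A-A$.

Apply Lemma~\ref{lem:basis} to $A$. The span of $a_1,\dots,a_r$ contains a
$\gamma$-hard vector $w=\sum_jc_ja_j$, and $|c_j|\le4$. Round each $Lc_j$ to a
nearest integer $b_j$, and let $\xi=\sum_jb_ja_j$. Then $\sum_j|b_j|\le R$, so
\[
 \|\xi\|_\infty\le R,\qquad \|\xi\|_\pi\le200\theta R\le\tfrac1{100},\qquad
 \|\xi-Lw\|_1\le n^2/2 .
\]

\paragraph{After the look}
Let $x=\xi^++\one$ and $x'=\xi^-+\one$, where $\one$ is the all-ones vector on
$V$. These inputs depend only on $M$. They are within $\ell_1$ distance
$n^2/2+n\le\gamma L$ of $Lw^+$ and $Lw^-$, respectively, so no answer is
correct for both.

The adversary tosses a fair coin and lowers the weights, in a fixed order, to
either $x$ or $x'$. Then it asks its query. The vector that it subtracts is
$R\one+Z-x$ or $R\one+Z-x'$, and both are positive. Given $M$, the
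distributions of these two vectors are translates of each other by $\xi$, so
their distance is at most $1/100$. The answer depends only on $M_P$, the
subtracted vector, and fresh coins. It is therefore correct with probability at
most $(1+1/100)/2$ for each good $M$. The overall success probability is at
most $0.03+0.505<0.54$.
\end{proof}

We apply the lemma with constant $\gamma$, so each attack makes $O(n^8\log n)$
updates. Note that if one $\alpha$-oracle is correct for both $x$ and $x'$,
then $c(S,x')\le\alpha\,c(S,x)$ for every $S$, and vice versa.

\subsection{Linear Space}
\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We may assume that $\delta<1$. Let $V=\{0,1\}^D$ and $n=2^D\ge10/\delta$. For
each nonzero $v\in\{0,1\}^D$, add two new points $v_+$ and $v_-$, with
$d(p,v_\pm)=2\mp h_v(p)$ for $p\in V$. All other distances between distinct
points are $2$. A pair at distance $3$ has exactly one point in $V$, so it is
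not joined by two steps of length $1$. Hence $d$ is a metric, and $N=3n-2$.

Fix $v\ne0$, and let $u=(h_v/n)^+$ and $u'=(h_v/n)^-$. Each has total weight
$1/2$. On $u$, the single centers have the following costs:
\begin{itemize}
\item $v_+$ costs $1/2$, and $v_-$ costs $3^z/2$.
\item Any other new point $\tilde v_\pm$ costs $(1+3^z)/4\ge2^z/2$, because
$h_{\tilde v}$ is balanced on the support of $u$.
\item A point of $V$ costs at least $2^z(1/2-1/n)$.
\end{itemize}
The same holds for $u'$, with $v_+$ and $v_-$ exchanged.

Let $\gamma=\delta/1000$ and $\|w-h_v/n\|_1\le\gamma$. If $x/L$ and $x'/L$ are
within $\gamma$ of $w^+$ and $w^-$, then they are within $2\gamma$ of $u$ and
$u'$. So their costs differ from those above by at most $18\gamma$. It follows
that $c(\{v_+\},x')>(3^z-\delta)\,c(\{v_+\},x)$. It also follows that only
$v_+$ can be a $(2^z-\delta)$-approximate center for $x$, and only $v_-$ can be
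one for $x'$. Thus $w$ is $\gamma$-hard for both problems.
Lemmas~\ref{lem:hadamard} and~\ref{lem:main} give a lower bound of
$\gamma^2n/2-8$ bits.
\end{proof}

\subsection{Larger Distortion}
\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Let $\kappa=\lfloor\mu/(20n)\rfloor$, which we may assume to be positive. Sign
the edges of the graph $G$ by Lemma~\ref{lem:signs}. Split each $v\in V'$ into
$v_+$, which keeps the positive edges, and $v_-$, which keeps the negative
ones. Let $d$ be the shortest-path distance in the resulting graph, capped at
$2t+2$.

A path from $v_+$ to $v_-$ corresponds to a nonempty closed walk in $G$ that
repeats no edge. This walk contains a cycle, and $G$ is bipartite, so its
length is at least $2t+2$. Hence $d(v_+,v_-)=2t+2$. If $p$ is a neighbor of
$v_+$ and $p'$ is a neighbor of $v_-$, then $d(v_+,p')\ge2t+1$ and
$d(p,p')\ge2t$.

Let $E$ have codimension at most $\kappa-1$. Apply Lemma~\ref{lem:signs} to
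$E\cap\one^\perp$, and scale the resulting $w$ so that $w^+$ and $w^-$ both
have total weight $1$. They are supported on the neighbors of $v_+$ and $v_-$,
respectively. Therefore,
\[
 c(\{v_+\},w^+)=c(\{v_-\},w^-)=1\qquad\text{and}\qquad
 c(\{v_+\},w^-)\ge(2t+1)^z .
\]
Moreover, for every $q\in U$, convexity gives
\[
 c(\{q\},w^+)+c(\{q\},w^-)
 =\sum_{p,p'}w^+_pw^-_{p'}\bigl(d(q,p)^z+d(q,p')^z\bigr)\ge2t^z .
\]
So $q$ costs at least $t^z$ on one of the two vectors, while both optima are at
most $1$. An $\ell_1$ perturbation of size $\gamma$ changes each cost by at
most $\gamma(2t+2)^z$. Hence $w$ is $\gamma$-hard for both problems, for a
constant $\gamma$ that depends only on $t$ and $\delta$. By
Lemma~\ref{lem:main}, more than $\kappa-9$ bits are needed.
\end{proof}

\subsection{Euclidean Space}
\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
After translating and scaling, $U=\{-\frac12,0,\frac12,1,\frac32\}^D$. Let
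$V=\{0,1\}^D$ and $n=2^D$, and write $f_S(p)=d(p,S)^2$. Fix a nonzero
$v\in\{0,1\}^D$ with $|v|$ ones. For $0\le j<|v|$, let $q_j$ be zero outside
the support of $v$, and let it have $j$ entries $\frac12$ and $|v|-j$ entries
$-\frac12$ on that support. Both $q_j$ and $q_j+v$ lie in $U$, and
$\|p-q_j\|_2^2-\|p-q_j-v\|_2^2=2(\langle p,v\rangle-j)$. Hence
\[
 \varphi_j(p):=f_{\{q_j\}}(p)-f_{\{q_j,q_j+v\}}(p)
 =2\max\{\langle p,v\rangle-j,\,0\}.
\]
On $V$ we have $1-h_v=\varphi_0+2\sum_{j=1}^{|v|-1}(-1)^j\varphi_j$, because
both sides alternate between $0$ and $2$ as $\langle p,v\rangle$ increases from
$0$. Thus $1-h_v$ is a linear combination of functions $f_S$ with $|S|\le2$.
The absolute values of the coefficients sum to at most $4D$, and each of these
functions is at most $9D/4$ on $V$.

Let $\gamma=1/40$ and $\|w-h_v/n\|_1\le\gamma$. Suppose that $u=x/L$ and
$u'=x'/L$ are within $\gamma$ of $w^+$ and $w^-$. Then both have total weight
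at most $0.55$, and $\langle1-h_v,u'-u\rangle\ge1-8\gamma=0.8$. If one
$(1+\eps)$-oracle were correct for both $x$ and $x'$, we would have
\[
 \langle1-h_v,u'-u\rangle\le4D\cdot\eps\cdot0.55\cdot\frac{9D}4<5\eps D^2 .
\]
This is impossible for $\eps=1/(7D^2)$. So $w$ is $\gamma$-hard, and
Lemmas~\ref{lem:hadamard} and~\ref{lem:main} finish the proof.
\end{proof}

\section{A Deterministic Cost Oracle}
We prove Theorem~\ref{thm:upper}. The algorithm stores linear measurements of
$x$ such that any two nonnegative vectors with equal measurements have similar
costs. All random choices in this section serve only to show that suitable
tables exist. We may assume that $N\ge2$ and $t\le\lceil\log N\rceil$. Let
$\Delta=N^{1/t}$.

Call a family $\{g_S\}$ of functions on $U$ \emph{$K$-light} if there are
finite sets $I_S$ and $J_p$ with $g_S(p)=|I_S\cap J_p|$ and
$|I_S|\cdot|J_p|\le K$ for all $S$ and $p$.

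\begin{lemma}\label{lem:jl}
For a $K$-light family of $\nu$ functions and $0<\eta<1$, there is an integer
matrix $\Phi$, with $O(K\eta^{-2}\log(\nu N))$ rows and entries in $[-K,K]$,
such that $\Phi y=0$ implies $|\langle g_S,y\rangle|\le\eta\|y\|_1$ for all
$S$.
\end{lemma}
\begin{proof}
We may assume that some $I_S$ is nonempty, so that $|J_p|\le K$. We use the
Johnson--Lindenstrauss lemma with signs~\cite{Ach03}: for any $\nu'$ vectors,
some $\pm1$ matrix $\Pi$ with $\ell=O(\zeta^{-2}\log\nu')$ rows is such that
$\Pi/\sqrt\ell$ preserves their squared norms within $1\pm\zeta$. Apply it with
$\zeta=\eta/\sqrt K$ to the sums and differences of the normalized indicator
vectors of the nonempty sets $I_S$ and $J_p$. By polarization,
$\langle\Pi\one_{I_S},\Pi\one_{J_p}\rangle/\ell$ is within $\eta$ of $g_S(p)$.
Let column $p$ of $\Phi$ be $\Pi\one_{J_p}$. If $\Phi y=0$, then these
approximate values, weighted by $y_p$, sum to zero.
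\end{proof}

The next lemma is a standard sparse partition; we include its short proof.

\begin{lemma}\label{lem:partition}
For every $r>0$, there is a partition of $U$ into parts of diameter at most
$(4t-4)r$ such that every ball of radius $r$ meets $O(t\Delta\log N)$ parts.
\end{lemma}
\begin{proof}
Let $\tau(p)$ be the least $i\ge0$ with $|B(p,(2i+2)r)|\le\Delta|B(p,2ir)|$.
Then $\tau(p)\le t-1$. Order $U$ at random, assign $p$ to the first point of
$B(p,2\tau(p)r)$, and group the points by their assignments. The diameter bound
follows.

Suppose that $p\in B(q,r)$ and $\tau(p)=i$. Then
$B(p,2ir)\subseteq B(q,(2i+1)r)\subseteq B(p,(2i+2)r)$, so the first ball
contains at least a $1/\Delta$ fraction of the second. Except with probability
$N^{-3}$, the point $p$ is assigned to one of the first
$\lceil3\Delta\ln N\rceil$ points of $B(q,(2i+1)r)$. Take a union bound over
$p$ and $q$, and sum over $i$.
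\end{proof}

\begin{lemma}\label{lem:test}
Let $\alpha$ be as in Theorem~\ref{thm:upper}, and let $r>0$. There are
functions $g_S:U\to\{0,1\}$, one for each feasible $S$, such that $g_S(p)=1$ if
$d(p,S)\le r$ and $g_S(p)=0$ if $d(p,S)>\alpha r$. They form a sum of at most
two $O(kt\Delta\log N)$-light families.
\end{lemma}
\begin{proof}
For general $k$, use the partition of Lemma~\ref{lem:partition}. Let $I_S$ be
the set of parts that contain a point within distance $r$ of $S$, and let $J_p$
consist of the part of $p$. This gives $\alpha=4t-3$, which equals $2t-1$ when
$t=1$.

For $t=2$, use a different partition. While some ball of radius $r$ contains
more than $\sqrt N$ unassigned points, make these points a part. Make the
remaining points singletons. The parts have diameter at most $2r$, and each
ball of radius $r$ meets at most $2\sqrt N$ of them. This gives $\alpha=3$.

Now let $k=1$. Let $\tau(p)$ be the least $i\ge0$ with
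$|B(p,(i+1)r)|\le\Delta^{i+1}$. Then $\tau(p)\le t-1$, and
$|B(p,jr)|\ge\Delta^j$ for all $j\le\tau(p)$. For $0\le j<t$, form $A_j$ by
taking each point independently with probability
$\min\{1,4\Delta^{-j}\ln N\}$. By Chernoff and union bounds, there is an
outcome in which the following hold for all $p$:
\begin{itemize}
\item For each $j\le\tau(p)$, there is a landmark $a_j(p)\in A_j\cap B(p,jr)$.
\item The set $I_p=\{(\tau(p),a):a\in A_{\tau(p)}\cap B(p,(\tau(p)+1)r)\}$ has
size $O(\Delta\log N)$.
\end{itemize}
Let $J_p=\{(j,a_j(p)):j\le\tau(p)\}$ and $J'_p=\{(j,a_j(p)):j<\tau(p)\}$, and
define
\[
 g_{\{q\}}(p)=|I_q\cap J_p|+|J'_q\cap I_p| .
\]
Each term is a light family. Let $i=\min\{\tau(p),\tau(q)\}$. If
$\tau(q)\le\tau(p)$, the second term vanishes and the first indicates whether
$d(q,a_i(p))\le(i+1)r$. Otherwise, the first term vanishes and the second
indicates whether $d(p,a_i(q))\le(i+1)r$. In either case, the value is $1$ if
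$d(p,q)\le r$, and a value of $1$ implies $d(p,q)\le(2i+1)r\le(2t-1)r$.
\end{proof}

The errors in Lemma~\ref{lem:jl} are additive. To make them relative, we first
merge nearby points, so that the weight close to $S$ occupies few coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $\eps\le1/4$. Let $\beta=\eps/(4\lceil\log N\rceil)$ and
$\eta=\frac\eps4\bigl(\frac{\beta}{2(\alpha+\eps)}\bigr)^z$. We use the radii
$r=(1+\eps)^j/(2\alpha)\le\Lambda$, for integers $j\ge0$.

For each such $r$, apply Lemma~\ref{lem:partition} with radius $\beta r$ and
with $\lceil\log N\rceil$ in place of $t$. The parts have diameter at most
$\eps r$. For every $S$, at most $K'=O(k\log^2N)$ parts contain a point within
distance $\beta r$ of $S$; call these parts \emph{near}. Let $\bar x$ be
obtained from $x$ by moving the weight in each part to a fixed point of that
part. We store $\Phi\bar x$ for the following matrices from Lemma~\ref{lem:jl}:
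\begin{itemize}
\item one for each light family of Lemma~\ref{lem:test} at radius $r$, with
accuracy $\eta$;
\item one for the $1$-light family of indicators of single points, with
accuracy $1/(2K')$.
\end{itemize}
We also store the total weight. All these counters are linear in $x$, so they
can be updated. There are at most $(N+1)^k$ feasible solutions, and the space
bound follows.

Let $x$ and $x'$ be nonnegative real vectors with the same counters, and fix
$S$. Let $F(\rho)$ and $F'(\rho)$ be their total weights at distance more than
$\rho$ from $S$. Fix one of our radii $r$, and let $y=\bar x-\bar x'$. Each
coordinate of $y$ is at most $\|y\|_1/(2K')$ in absolute value. So the near
parts carry at most half of $\|y\|_1$, and
$\|y\|_1\le2(F+F')(\beta r)$. Since $\langle\one,y\rangle=0$, and since no
weight moves farther than $\eps r$,
\begin{align*}
 F((\alpha+\eps)r)\le\langle\one-g_S,\bar x\rangle
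 &\le\langle\one-g_S,\bar x'\rangle+2\eta\|y\|_1\\
 &\le F'((1-\eps)r)+4\eta\,(F+F')(\beta r).
\end{align*}
We deduce that, for every real $r>0$,
\[
 F((\alpha+\eps)r)\le F'((1-2\eps)r)+4\eta\,(F+F')(\beta r/2).
\]
For $1/(2\alpha)\le r\le\Lambda$, round $r$ down to one of our radii. For
smaller $r$, use the radius $1/(2\alpha)$ and the fact that $F$ and $F'$ are
constant on $[0,1)$. For larger $r$, the left-hand side is zero.

Now integrate against $zr^{z-1}\,dr$, using
$\int_0^\infty F(ar)\,zr^{z-1}\,dr=c(S,x)/a^z$. By the choice of $\eta$,
\[
 c(S,x)\le\Bigl(\frac{\alpha+\eps}{1-2\eps}\Bigr)^zc(S,x')
 +\eps\bigl(c(S,x)+c(S,x')\bigr).
\]
Hence $c(S,x)\le(1+O(\eps))\alpha^zc(S,x')$, and the same holds with $x$ and
$x'$ exchanged. Let $\hat c(S)$ be the maximum of $c(S,x')$ over all
nonnegative $x'$ that agree with the stored counters. This is a
$(1+O(\eps))\alpha^z$-oracle. Rescaling $\eps$ finishes the proof.
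\end{proof}

\section{A Lower Bound on the Update Time}\label{sec:time}
A \emph{black-box} algorithm receives points as identifiers with weights. It
may toss coins and compute for free. It may call the static algorithm on any
set of points that it has seen, including deleted ones, with positive integer
weights and an accuracy $\eps_s$ of its choice. A call on $\ell$ points costs
$T(\ell)$. As in~\cite{HK20}, its output is a weighted subset of the current
input.

We assume that the weights in its calls and outputs, and the values $1/\eps_s$,
are at most some finite $W=W(n)$. It must be correct for every problem with
linear cost and every static algorithm that returns valid coresets of at most
$s$ points for calls in this range.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
For simplicity, let $n\ge24$ be a multiple of $4$. Choose a uniformly random
permutation $\sigma$ of the $n$ points. The problem has one feasible solution,
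under which point $p$ costs $(4nW^2)^{\sigma(p)}$ per unit of weight. The
\emph{top} of a set is its point with the largest value of $\sigma$.

On at most $s$ points, the static algorithm returns its input. On $\ell>s$
points, it returns the top and $s-1$ other points chosen uniformly at random,
as an unordered set with unchanged weights. The omitted points cost at most
$1/(4W)$ times as much as the top, so the result is always a valid coreset.

The update sequence inserts all points with weight $1$ and then deletes the top
$n/2$ times. Call a deletion a \emph{hit} if the deleted point was in the
preceding output. An output that omits the top has at most a quarter of the
true cost, so it is not a coreset. Hence each deletion is a hit with
probability at least $2/3$, and there are at least $n/4$ hits with probability
at least $1/3$.

Compare this with a \emph{null} experiment, in which every call on $\ell>s$
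points returns a uniformly random subset of size $s$. These answers are
independent of $\sigma$. So, given the past, the next deleted point is uniform
among at least $n/2$ remaining points, and it is a hit with probability at most
$2K/n$. The null probability of at least $n/4$ hits is therefore at most
\[
 2^{n/2}(2K/n)^{n/4}=(8K/n)^{n/4}.
\]

Fix $\sigma$ and the coins of the dynamic algorithm. An answer to a call on
$\ell>s$ points is at most $\binom\ell s/\binom{\ell-1}{s-1}=\ell/s$ times as
likely in the real experiment as in the null one. Let $\Psi$ be the sum of
$\log(\ell/s)$ over all such calls. Then a whole execution is at most $2^\Psi$
times as likely in the real experiment. For
$\psi=\frac n4\log\frac n{8K}-3$, we get
\[
 \Pr[\text{at least $n/4$ hits and }\Psi\le\psi]
 \le2^\psi(8K/n)^{n/4}=\tfrac18
\]
in the real experiment. So $\Psi>\psi$ with probability at least
$1/3-1/8>1/5$.

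A call on $\ell>s$ points costs
$T(\ell)\ge T(s)\,\ell/s\ge T(s)\log(\ell/s)$. Thus the expected total time is
at least $T(s)\psi/5=\Omega(n\,T(s)\log(n/K))$. By averaging, some fixed
$\sigma$ attains this bound, and fixing $\sigma$ fixes both the problem and the
update sequence.
\end{proof}

\end{document}
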